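# A Short Proof of the Fill Distance Condition in Gaussian Process-based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a controller is built on a learned model, its guarantees depend on where the training data lie. For Gaussian process models with squared exponential kernels, Lederer, Capone, Umlauft and Hirche showed that a small $M$-fill distance bounds the uncertain part of a Lyapunov derivative. This is the theorem behind their $\rho$-gap. We prove it, with the same constants, by one application of the Cauchy–Schwarz inequality. No reduction of the data set, eigenvalue estimate or Gershgorin theorem is needed. We also prove their ultimate bound for feedback linearization, whose original argument contains an invalid step. This second result holds for sufficiently high gains and for solutions that remain in the compact state set, provided the uncertainty in the input gain is smaller than its estimate. Its time-varying form requires the highest reference derivative to be uniformly continuous.

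## I. INTRODUCTION

A controller that compensates unknown dynamics with a learned model can only be certified where that model is accurate. Gaussian process (GP) regression is attractive for this purpose because its posterior variance yields probabilistic error bounds [2], [3]. However, the variance depends on the data through the inverse of a large matrix, which obscures the role of individual samples.

To make this role explicit, Lederer, Capone, Umlauft and Hirche [1] introduced the $M$-fill distance. Their main theorem [1, Theorem 1] states how small this distance must be for the uncertain part of a Lyapunov derivative to meet a specification. It underlies their measure of data quality, the $\rho$-gap, and has been extended to other system classes [4].

The shortest proof known to us is the one in [1], which follows [5]. It discards all but $M$ samples using the monotonicity of posterior variances, bounds the remaining inverse through the largest eigenvalue, and estimates that eigenvalue with the Gershgorin theorem. Related variance bounds for directly observed functions appear in [6]–[8]. Among these, [7] uses the nearest one or two samples. The argument in [8], as we recall it, passes to the sum of nearby observations by information-theoretic inequalities.

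The main contribution of this paper is a proof of [1, Theorem 1] in which all three steps are replaced by the nonnegativity of one square. We test the full covariance matrix against the indicator vector of the nearby samples. Bounding an optimal error by inserting convenient weights is a classical idea from scattered data approximation [9, Ch. 11]. Our observation is that equal weights already give the exact constants of [1]. For completeness, we also prove the ultimate bound [1, Theorem 2] for high gains and solutions that remain in the state set. Its time-varying form needs a continuity condition on the reference that [1] does not state.

Section II describes the setting and Section III the regression model. Both theorems are proved in Section IV. Section V examines the main proof on two examples, and Section VI concludes.

## II. PROBLEM STATEMENT

As in [1], the plant is
$$\dot x_1=x_2,\quad\ldots,\quad \dot x_{d_x}=f(\boldsymbol x)+g(\boldsymbol x)u, \tag{1}$$
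where $u\in\mathbb R$ and the state lies in a compact set $\mathbb X\subset\mathbb R^{d_x}$ of diameter $r_0$. The functions $f,g$ are unknown, and Lipschitz prior models $\hat f,\hat g$ are given. Throughout, $h$ stands for either $f$ or $g$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The functions $f,g$ have independent priors $h\sim\mathcal{GP}(\hat h,k_h)$ with
$$k_h(\boldsymbol x,\boldsymbol x')=s_h^2\exp\left(-\frac{\|\boldsymbol x-\boldsymbol x'\|^2}{2l_h^2}\right),\qquad s_h\ge0,\ l_h>0 .$$

**Assumption 2.** At fixed pairs $(\boldsymbol x^{(n)},u^{(n)})$, $n=1,\dots,N$, we observe
$$y^{(n)}=(f-\hat f)(\boldsymbol x^{(n)})+(g-\hat g)(\boldsymbol x^{(n)})\,u^{(n)}+\omega^{(n)},$$
with independent noise $\omega^{(n)}\sim\mathcal N(0,s_{\rm on}^2)$.

**Assumption 3.** The realizations of $f,g$ have Lipschitz constants $L_f,L_g>0$.

The square on the distance is missing from the displayed kernel in [1], but the proofs there use it.

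The task is to follow a scalar reference $x_d(t)$. We write $\boldsymbol x_d=[x_d\ \dot x_d\ \cdots\ x_d^{(d_x-1)}]^T$ and $w=x_d^{(d_x)}$, and take both to be bounded. The tracking error is $\boldsymbol e=\boldsymbol x-\boldsymbol x_d$. We ask how the training data affect the guarantees on $\boldsymbol e$ under a control law $u=\pi$.

## III. GAUSSIAN PROCESS REGRESSION

The observation vector $\boldsymbol y$ has covariance $\boldsymbol A=\boldsymbol K+s_{\rm on}^2\boldsymbol I_N$, where
$$K_{nn'}=k_f(\boldsymbol x^{(n)},\boldsymbol x^{(n')})+u^{(n)}u^{(n')}k_g(\boldsymbol x^{(n)},\boldsymbol x^{(n')}).$$
As in [1], $\boldsymbol A$ is taken to be invertible, hence positive definite. This is automatic for $s_{\rm on}>0$. The covariances of $\boldsymbol y$ with $f(\boldsymbol x)$ and $g(\boldsymbol x)$ are the vectors $\boldsymbol b_f,\boldsymbol b_g$ with entries
$$b_{f,n}=k_f(\boldsymbol x^{(n)},\boldsymbol x),\qquad b_{g,n}=u^{(n)}k_g(\boldsymbol x^{(n)},\boldsymbol x).$$
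By Gaussian conditioning [2], the posterior of $h(\boldsymbol x)$ is normal with mean and variance
$$\mu_h(\boldsymbol x)=\hat h(\boldsymbol x)+\boldsymbol b_h^T\boldsymbol A^{-1}\boldsymbol y,\qquad \sigma_h^2(\boldsymbol x)=s_h^2-\boldsymbol b_h^T\boldsymbol A^{-1}\boldsymbol b_h. \tag{2}$$
Let $L_{\mu_h},L_{\sigma_h^2}$ be Lipschitz constants of these functions. For $\delta\in(0,1)$ and $\tau>0$, we use the quantities of [1],
$$\beta=2d_x\log\left(1+\frac{r_0}{\tau}\right)-2\log\delta,\qquad \gamma_h=(L_{\mu_h}+L_h)\tau+\sqrt{\beta L_{\sigma_h^2}\tau},$$
and abbreviate $\varepsilon_h(\boldsymbol x)=\sqrt\beta\,\sigma_h(\boldsymbol x)+\gamma_h$.

The next lemma shows that $\varepsilon_h$ bounds the model error. It is the covering argument of [3] and [1, Lemma 1], with a small margin retained. The proof of the main theorem does not use it.

**Lemma 1.** Under Assumptions 1 and 2, there is an event $\mathcal E$ of posterior probability at least $1-2\delta$ on which Assumption 3 implies
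$$|f-\mu_f|\le\varepsilon_f-\kappa,\qquad |g-\mu_g|\le\varepsilon_g\qquad\text{on }\mathbb X. \tag{3}$$
Here $\kappa>0$ depends only on $\mathbb X$, $\tau$ and $L_f$.

*Proof.* Take a maximal set $\mathbb G\subset\mathbb X$ whose points are at least $\tau$ apart. The open balls of diameter $\tau$ around these points are disjoint, and their union has diameter at most $r_0+\tau$. The isodiametric inequality states that no set has larger volume than a ball of the same diameter. Hence $|\mathbb G|\le(1+r_0/\tau)^{d_x}$. By maximality and compactness, there is $\tau'<\tau$ such that every point of $\mathbb X$ is within $\tau'$ of $\mathbb G$.

Let $\mathcal E$ be the event that $|h-\mu_h|\le\sqrt\beta\sigma_h$ on $\mathbb G$ for both choices of $h$. By the Gaussian tail bound, it fails with probability at most $2|\mathbb G|\exp(-\beta/2)\le2\delta$. On $\mathcal E$, passing to the nearest point of $\mathbb G$ gives
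$$|h(\boldsymbol x)-\mu_h(\boldsymbol x)|\le\sqrt\beta\sigma_h(\boldsymbol x)+\sqrt{\beta L_{\sigma_h^2}\tau'}+(L_{\mu_h}+L_h)\tau'.$$
This proves (3) with $\kappa=L_f(\tau-\tau')$. ∎

## IV. FROM TRAINING DATA TO CONTROL PERFORMANCE

### A. Lyapunov-based Condition on the Data

Let $V(\boldsymbol e)$ be a differentiable Lyapunov function, and set
$$p_f=\left|\frac{\partial V}{\partial e_{d_x}}\right|,\qquad p_g=p_f|\pi|,\qquad \dot V_{\sigma_h}=p_h\,\varepsilon_h(\boldsymbol x).$$
Under (3), $\dot V$ exceeds its value for the mean model by at most $\dot V_{\sigma_f}+\dot V_{\sigma_g}$. We want to guarantee $\dot V_{\sigma_h}\le\xi_h$ for a given specification $\xi_h=\xi_h(\boldsymbol e)>\gamma_hp_h$.

**Definition 1** ([1]). Consider the samples with $\underline u\le|u^{(n)}|\le\bar u$, and suppose there are at least $M$ of them. The $M$-fill distance $\phi_{\bar u,\underline u,M}(\boldsymbol x)$ is the $M$-th smallest of their distances $\|\boldsymbol x-\boldsymbol x^{(n)}\|$.

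In [1], this distance is compared with
$$\bar\phi_h^2(\boldsymbol x)=-l_h^2\log\left(1-\frac{(\xi_h-\gamma_hp_h)^2}{\beta s_h^2p_h^2}\right).$$
The expression is undefined exactly when $\xi_h\ge p_h(\sqrt\beta s_h+\gamma_h)$. At such points the specification holds for any data, since $\sigma_h\le s_h$, so we disregard them. At every other point,
$$\dot V_{\sigma_h}\le\xi_h\quad\Longleftrightarrow\quad \boldsymbol b_h^T\boldsymbol A^{-1}\boldsymbol b_h\ge s_h^2\exp\left(-\bar\phi_h^2/l_h^2\right), \tag{4}$$
because, by (2), both sides say that $\sigma_h^2\le(\xi_h-\gamma_hp_h)^2/(\beta p_h^2)$.

**Theorem 1** ([1, Theorem 1]). Consider the model of Section III with $s_f>0$. Let $\bar u_f\ge0$, $M\ge1$, $\xi_f>\gamma_fp_f$ and
$$\theta_f=-l_f^2\log\frac{Ms_f^2+Ms_g^2\bar u_f^2+s_{\rm on}^2}{Ms_f^2}.$$
Then $\dot V_{\sigma_f}\le\xi_f$ at every $\boldsymbol x\in\mathbb X$ where $\phi^2_{\bar u_f,0,M}(\boldsymbol x)\le\bar\phi_f^2(\boldsymbol x)+\theta_f$.

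*Proof.* Write $\phi=\phi_{\bar u_f,0,M}(\boldsymbol x)$. Let $\boldsymbol v\in\{0,1\}^N$ indicate $M$ samples with $\|\boldsymbol x-\boldsymbol x^{(n)}\|\le\phi$ and $|u^{(n)}|\le\bar u_f$. For these samples, $b_{f,n}\ge s_f^2\exp(-\phi^2/(2l_f^2))$ and $|K_{nn'}|\le s_f^2+s_g^2\bar u_f^2$. By the Cauchy–Schwarz inequality,
$$\boldsymbol b_f^T\boldsymbol A^{-1}\boldsymbol b_f\ \ge\ \frac{(\boldsymbol v^T\boldsymbol b_f)^2}{\boldsymbol v^T\boldsymbol A\boldsymbol v}\ \ge\ \frac{M^2s_f^4\exp(-\phi^2/l_f^2)}{M^2(s_f^2+s_g^2\bar u_f^2)+Ms_{\rm on}^2}\ =\ s_f^2\exp\left(\frac{\theta_f-\phi^2}{l_f^2}\right). \tag{5}$$
Since $\theta_f-\phi^2\ge-\bar\phi_f^2$, the claim follows from (4). ∎

**Corollary 1** ([1, Corollary 1]). Let $s_g>0$, $0<\underline u_g\le\bar u_g$, $M\ge1$, $\xi_g>\gamma_gp_g$ and
$$\theta_g=-l_g^2\log\frac{Ms_f^2+Ms_g^2\bar u_g^2+s_{\rm on}^2}{Ms_g^2\underline u_g^2}.$$
Then $\dot V_{\sigma_g}\le\xi_g$ at every $\boldsymbol x\in\mathbb X$ where $\phi^2_{\bar u_g,\underline u_g,M}(\boldsymbol x)\le\bar\phi_g^2(\boldsymbol x)+\theta_g$.

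*Proof.* Write $\phi=\phi_{\bar u_g,\underline u_g,M}(\boldsymbol x)$. Set $v_n=\operatorname{sign}u^{(n)}$ on the $M$ nearest samples in this input range, and $v_n=0$ elsewhere. Then $\boldsymbol v^T\boldsymbol b_g\ge M\underline u_gs_g^2\exp(-\phi^2/(2l_g^2))$, while $\boldsymbol v^T\boldsymbol A\boldsymbol v$ is bounded as in (5), with $\bar u_g$ in place of $\bar u_f$. Thus $\boldsymbol b_g^T\boldsymbol A^{-1}\boldsymbol b_g\ge s_g^2\exp((\theta_g-\phi^2)/l_g^2)$, and (4) applies. ∎

Apart from bounds on individual kernel values, these proofs use only the first inequality in (5). That inequality is a single square: with $\zeta=\boldsymbol v^T\boldsymbol b/\boldsymbol v^T\boldsymbol A\boldsymbol v$,
$$0\le(\boldsymbol b-\zeta\boldsymbol A\boldsymbol v)^T\boldsymbol A^{-1}(\boldsymbol b-\zeta\boldsymbol A\boldsymbol v)=\boldsymbol b^T\boldsymbol A^{-1}\boldsymbol b-\frac{(\boldsymbol v^T\boldsymbol b)^2}{\boldsymbol v^T\boldsymbol A\boldsymbol v}.$$
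Distant samples drop out through the zeros of $\boldsymbol v$, so no second posterior has to be compared with the first.

The proof also explains the constants. The quotient in (5) is the variance reduction obtained from the single number $\boldsymbol v^T\boldsymbol y$, the sum of the nearby observations. The three terms in the numerator of $\theta_f$ account for the variance that $f$, $gu$ and the noise contribute to this sum.

### B. Ultimate Bound for Feedback Linearization

Let $s^{d_x-1}+\lambda_{d_x-1}s^{d_x-2}+\dots+\lambda_1$ be a Hurwitz polynomial, and suppose that $\mu_g$ has no zero in $\mathbb X$. With $r=[\boldsymbol\lambda^T\ 1]\boldsymbol e$, the controller of [1], [10] is
$$\pi=\frac{-k_cr-\boldsymbol\lambda^T\boldsymbol e_{2:d_x}+w-\mu_f(\boldsymbol x)}{\mu_g(\boldsymbol x)},\qquad k_c>0. \tag{6}$$
The proof of [1, Theorem 2] bounds $|k_cr+\boldsymbol\lambda^T\boldsymbol e_{2:d_x}|$ by a multiple of $|r|$, see [1, (51)]. No such bound exists. For $d_x=2$ and $\boldsymbol e=[1\ \ {-\lambda_1}]^T$, the first quantity equals $\lambda_1^2$ while $r=0$. Instead, we start from the exact dynamics of $r$, as in [10, proof of Theorem 1], and treat them as a fast filter. This viewpoint is standard in high-gain analysis [11].

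Set $\alpha=\varepsilon_g/|\mu_g|$, and let $c(\boldsymbol x,t)$ be any bounded, uniformly continuous function with
$$c(\boldsymbol x,t)\ge|w(t)-\mu_f(\boldsymbol x)|. \tag{7}$$

**Theorem 2.** Consider (1) with the controller (6) under Assumptions 1–3, and let $\alpha<1$ on $\mathbb X$. There is a gain $k^*$, depending on $f,g$ only through $L_f,L_g$ once the data are given, such that the following holds on $\mathcal E$. For $k_c\ge k^*$, every solution that remains in $\mathbb X$ satisfies, for all sufficiently large $t$,
$$|r(t)|\le\frac{R(\boldsymbol x(t),t)}{k_c},\qquad R=\frac{\varepsilon_f+\alpha c}{1-\alpha}. \tag{8}$$

*Proof.* Let $a=(g-\mu_g)/\mu_g$ and $m=1-\max_{\mathbb X}\alpha>0$. Substituting (6) into (1) gives
$$\dot r=-(1+a)(k_cr-q),\qquad q=\frac{f-\mu_f+a\,(w-\mu_f-\boldsymbol\lambda^T\boldsymbol e_{2:d_x})}{1+a}.$$
By (3), $|a|\le\alpha$. Hence $1+a\ge m$ and
$$|q|\le R-\kappa+\|\boldsymbol\lambda\|\|\boldsymbol e\|/m. \tag{9}$$
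Variation of constants expresses $k_cr(t)$ as a weighted average of $k_cr(t_0)$ and the values of $q$ on $[t_0,t]$. The first weight is at most $\exp(-k_cm(t-t_0))$, so
$$k_c|r(t)|\le\exp(-k_cm(t-t_0))\,k_c|r(t_0)|+\sup_{[t_0,t]}|q|. \tag{10}$$
We apply (10) twice. The constants $Q,H,C$ below do not depend on $k_c$, the solution or the realization.

First take $t_0=0$. As $\mathbb X$ and $\boldsymbol x_d$ are bounded, (9) gives $|q|\le Q$, and thus $\limsup_{t\to\infty} k_c|r|\le Q$. The vector $\boldsymbol e_{1:d_x-1}$ obeys a Hurwitz linear system with input $r$, and $e_{d_x}=r-\boldsymbol\lambda^T\boldsymbol e_{1:d_x-1}$. Therefore
$$\|\boldsymbol e(t)\|\le H\Big(\|\boldsymbol e(0)\|+\sup_{[0,t]}|r|\Big),\qquad \limsup_{t\to\infty}\|\boldsymbol e\|\le H\limsup_{t\to\infty}|r|. \tag{11}$$
Consequently, $k_c|r|\le C$ and $k_c\|\boldsymbol e\|\le C$ after some time $T$.

Now take $t_0=t-k_c^{-1/2}\ge T$. For $s\in[t_0,t]$,
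$$\|\boldsymbol x(s)-\boldsymbol x(t)\|\le 2C/k_c+k_c^{-1/2}\sup\|\dot{\boldsymbol x}_d\|.$$
Since $R$ is uniformly continuous, $R(\boldsymbol x(s),s)\le R(\boldsymbol x(t),t)+o(1)$ as $k_c\to\infty$, uniformly in $s$, $t$, the solution and the realization. Then (9) and (10) yield
$$k_c|r(t)|\le R(\boldsymbol x(t),t)-\kappa+C\exp(-m\sqrt{k_c})+\frac{\|\boldsymbol\lambda\|C}{mk_c}+o(1).$$
Choose $k^*$ such that the last three terms sum to at most $\kappa$ for $k_c\ge k^*$. ∎

To compare with [1, Theorem 2], recall that it assumes $\alpha<\eta$, where
$$\eta=\min_{2\le i\le d_x}\frac{k_c\lambda_i}{k_c\lambda_i+\lambda_{i-1}},\qquad\lambda_{d_x}=1.$$
It asserts the ultimate bound $(\varepsilon_f+\alpha c)/\tilde k_c$, with $\tilde k_c=k_c(1-\alpha/\eta)$, for a quantity $\sqrt{\boldsymbol e^T\boldsymbol\Lambda\boldsymbol e}$ that its proof treats as $|r|$. Hurwitz coefficients are positive, so $\eta<1$ and $\eta$ increases with $k_c$. The hypothesis $\alpha<\eta$ therefore persists at higher gains and gives $0<\tilde k_c\le k_c(1-\alpha)$. Thus (8) implies the asserted bound.

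In [1], the right side of (7) is written as a function of the state alone. If this means its supremum over time, Theorem 2 applies without further conditions. If it means the instantaneous value, Theorem 2 applies with equality in (7) whenever $w$ is uniformly continuous, as for set points and the sinusoidal reference in [1]. We do not claim the instantaneous version for arbitrary bounded $w$.

Confinement to $\mathbb X$ is part of the model in [1], where it is supported by a reference to [10]. It also follows from (10) and (11) in two cases, provided $\mathbb X$ contains a ball of fixed radius $\varrho>0$ around every $\boldsymbol x_d(t)$.

- **Small initial errors.** While the solution is in $\mathbb X$, we have $\|\boldsymbol e(t)\|\le H(\|\boldsymbol e(0)\|+|r(0)|+Q/k_c)$. For small $\|\boldsymbol e(0)\|$ and high gain this is below $\varrho$, so the solution never leaves.
- **Globally defined dynamics.** Suppose that on all of $\mathbb R^{d_x}$, the functions $f,\mu_f$ are bounded and $g/\mu_g$ has a positive lower bound. Then (10) holds with that bound in place of $m$, and $|q|\le Q'(1+\|\boldsymbol e\|)$ for a constant $Q'$. For $k_c\ge2HQ'$, the first part of (11) shows that $\boldsymbol e$ is bounded. The second then gives $\limsup\|\boldsymbol e\|\le2HQ'/k_c$. At high gain every solution thus stays in $\mathbb X$ from some time on, and Theorem 2 applies from that time.

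## V. ANALYTICAL EVALUATION

### A. Setting

We evaluate (5) on two data sets with $N=M$, $s_f,s_g,s_{\rm on}>0$ and $\boldsymbol v=[1\ \cdots\ 1]^T$. In the first, all samples lie at one state at distance $\phi$ from $\boldsymbol x$ and have input $\bar u_f$. In the second, $M$ is even and all samples lie at $\boldsymbol x$, half with input $\bar u_f$ and half with input $-\bar u_f$. In both cases $\boldsymbol A\boldsymbol v$ is parallel to $\boldsymbol b_f$, so the Cauchy–Schwarz step is an equality.

### B. Results

For the first data set, the entrywise bounds in (5) are equalities too. By (4), the condition of Theorem 1 is then necessary as well as sufficient at $\boldsymbol x$. Hence $\theta_f$ cannot be increased in general.

For the second data set, the inputs cancel in the sum, and the quotient in (5) gives the exact variance reduction $Ms_f^4/(Ms_f^2+s_{\rm on}^2)$. The eigenvalue bound used in [1] gives only
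$$\frac{\|\boldsymbol b_f\|^2}{\lambda_{\max}(\boldsymbol A)}=\frac{Ms_f^4}{M\max\{s_f^2,\,s_g^2\bar u_f^2\}+s_{\rm on}^2},$$
which tends to zero as $\bar u_f\to\infty$. The test vector can therefore retain information that the earlier argument loses before the Gershgorin theorem is even applied.

## VI. CONCLUSION

The fill distance condition behind the $\rho$-gap follows, with its original and sharp constant $\theta_f$, from one Cauchy–Schwarz inequality for the sum of nearby observations. A signed sum gives the corresponding condition for the input gain. For high gains and solutions that remain in the state set, a scalar filter estimate yields the accompanying ultimate bound, including its time-varying form when the highest reference derivative is uniformly continuous. Other test vectors may lead to quality measures that reward diverse control inputs.
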